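# Weak Source Models Transfer as Well as True Labels on Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning by projection trains a second model on the predictions of a kernel source model. It works even when the source model is a poor classifier, and it has been unclear how much of the source label such predictions retain. We answer this question for Gaussian inputs in $\mathbb R^d$ and $c$ convex source classes. A linear source model trained on $n_s$ examples may have accuracy close to chance. Nevertheless, for every target task its predictions are as useful as the true source label, up to an error of $c\sqrt{d/n_s}$ times logarithmic factors. This scaling law is sharp up to those factors, and it needs no margin, class balance, coverage or eigenvalue assumption. It follows from a dimension-free inequality that controls the boundaries of a convex partition by its class means. For nonlinear kernels we show that projection is asymptotically lossless with between $d$ and $d^2$ source examples, and that more source data can improve the source model while making transfer fail.

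## 1 Introduction

Radhakrishnan, Ruiz Luyten, Prasad and Uhler [1] transfer a kernel machine by *projection*. They fit the source model to class labels by least squares and then train a second model on its vector of predictions. This improved accuracy on all four of their target image datasets, although their convolutional kernel classifies only 10.64% of ImageNet32 correctly. Their theory concerns labels that are linear in the input, for which the source model can become exact. In classification a large approximation error remains, which raises a question: *how much worse is it for the target task to receive the predictions of a weak source model than to receive the true source label?*

Existing theory settles this point by assumption. Least squares on one-hot labels finds the same subspace as discriminant analysis and sliced inverse regression [2, 3]. The hypothesis that this subspace misses nothing is called the coverage condition, and the known rates depend on the smallest nonzero eigenvalue of the between-class covariance [4, 5]. Task diversity plays a similar role in representation transfer [6]. Algorithms designed for convex classes use more than the class means. Vempala [7] uses second moments. For multiclass linear classifiers and accuracy $\epsilon$, the method of [8] iterates conditional moments using $d\,2^{\mathrm{poly}(c/\epsilon)}$ examples, and that of [9] trains a separator for each pair of classes using $d\,\mathrm{poly}(c/\epsilon)$ examples. These last two tolerate adversarial label noise, which we do not consider. None of these works determines what a single least-squares fit retains when no eigenvalue assumption is made.

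We show that convexity of the classes is enough. There are three main results.

- **A sharp scaling law.** Projection from a linear source model loses at most $\tilde O(c\sqrt{d/n_s})$ relative to the true source label, simultaneously for all target tasks. A matching lower bound holds (Theorem 1).
- **A perimeter inequality.** When distance is measured through the source predictions, the Gaussian perimeter of a class is bounded in terms of its mass and the number of classes alone (Theorem 2).
- **Non-monotone transfer.** An inner-product kernel transfers without loss in the range of sample sizes where it learns only a linear function. This can fail once it learns a quadratic one (Theorem 3).

## 2 Results

Let $x$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, with density $\varphi$ and $d\ge2$. The source label $y$ takes $c\ge2$ values, each with positive probability. The letter $C$ denotes universal positive constants. Put
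$$p_j=\mathbb P(y=j),\qquad m_j=\mathbb E[x\mid y=j],\qquad B=\sum_jp_jm_jm_j^{T}.$$
The best affine approximation to the one-hot label has coordinates
$$f^{\rm lin}_j(x)=p_j(1+m_j\cdot x).$$
Given a source model $\hat f_s:\mathbb R^d\to\mathbb R^c$, the projected predictor of [1] is $\hat f_p\circ\hat f_s$, where $\hat f_p$ is trained on $n_t$ target examples.

### 2.1 What the source predictions retain

**Definition 1.** A source task is **convex** if $y=j$ almost surely on $K_j$, where $K_1,\dots,K_c$ are closed convex sets with disjoint interiors that cover $\mathbb R^d$.

Examples include multiclass linear classifiers, Voronoi cells and the leaves of oblique decision trees. Separating the classes in pairs shows that each $K_j$ is a polyhedron with at most $c-1$ facets.

**Definition 2.** The **transfer gap** of a source model $f$ is
$$\Delta(f)=\inf_g\mathbb P\big(g(f(x))\ne y\big).$$

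To see why this measures transfer, take any target task with a loss in $[0,1]$ and any rule $r(y)$ that uses the true source label. For an optimal $g$, the risk of the projected predictor $r\circ g\circ f$ exceeds that of $r(y)$ by at most $\Delta(f)$. Equality holds when the target is the source task itself. If the target inputs have law $\mathbb P_t\le\kappa\gamma$, the bound becomes $\kappa\Delta(f)$.

We begin with infinite source data, where we can also allow random labels. The proof is in Appendix A.

**Proposition 1.** *Suppose each $\pi_j(x)=\mathbb P(y=j\mid x)$ is log-concave. Then every $\pi_j$ is almost everywhere invariant under translation along $\ker B$, and hence is a function of $f^{\rm lin}(x)$. In particular, $\Delta(f^{\rm lin})=0$ for every convex task.*

This covers softmax models as well. It combines the law of total variance with the known rigidity of the Brascamp–Lieb inequality [10, 11, 12, 13].

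The source model itself can be very inaccurate. For $c$ parallel slabs of equal probability, the largest coordinate of $f^{\rm lin}$ always belongs to an outer slab, so its accuracy is $2/c$. This is the masking effect described in [3]. Convexity cannot be dropped: for $\{|x_1|\le1\}$ and its complement, $f^{\rm lin}$ is constant.

### 2.2 The scaling law for the transfer gap

Proposition 1 gives no rate. The matrix $B$ can be arbitrarily ill-conditioned, even for three large classes separated by two nearly parallel hyperplanes. Our main result shows that this does not matter. The proof is in Appendix C.

**Theorem 1.** *Let $\hat f_s(x)=\hat Wx+\hat b$ be a least-squares fit to the one-hot labels of $n_s\ge2$ independent source examples.*

*a) For every convex task with $c$ classes,*
$$\mathbb E\,\Delta(\hat f_s)\le C\,c\sqrt{\frac d{n_s}}\,\log^6n_s .$$

*b) If $d\ge2c$ and $n_s\ge Cd$, the task cut out by the hyperplanes $x_1=i/c$, $1\le i<c$, satisfies*
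$$\mathbb E\,\Delta(\hat f_s)\ge \frac1C\min\Big\{1,\;c\sqrt{\frac d{n_s}}\Big\}.$$

Least squares is affine equivariant, so the theorem extends to every nondegenerate Gaussian input law.

We next account for a finite target sample. A *polyhedral rule* is a list of $c$ labeled subsets of $\mathbb R^c$, each defined by at most $c-1$ affine inequalities. It outputs the label of the first set containing its argument, and the label 1 if there is none.

**Corollary 1.** *In the setting of Theorem 1a, take a target task with $c_t\ge2$ classes and input law $\mathbb P_t\le\kappa\gamma$. Let $\mathcal R_*$ be the least target error of a rule that sees only the true source label. If $\hat f_p$ minimizes the target training error over polyhedral rules, the expected target error of $\hat f_p\circ\hat f_s$ is at most*
$$\mathcal R_*+C\kappa\, c\sqrt{\frac d{n_s}}\log^6n_s+C\sqrt{\frac{c^3\log(c_tn_t)}{n_t}} .$$

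**Remarks.** The proof is in Appendix D. The target term does not involve $d$. By Theorem 1, when $d\ge 2c$ a small gap $\epsilon$ takes $c^2d/\epsilon^2$ source examples in the worst case, up to logarithms. The lower bound concerns the least-squares source model and applies to every choice of $\hat f_p$. It is not a lower bound for learning the source task by other methods.

### 2.3 A perimeter inequality for convex partitions

For $v\in\mathbb R^d$, define
$$\|v\|_*=\sup\{u\cdot v:\ u^TBu\le1\}.$$
When this is finite, the coefficients $a_j=m_j\cdot B^\dagger v$ satisfy
$$v=\sum_jp_ja_jm_j,\qquad \sum_jp_ja_j^2=\|v\|_*^2. \tag{1}$$
Thus $\|v\|_*$ is the size of the coefficients needed to read $v\cdot x$ off the source predictions.

For a facet $F$, let $\nu_F$ be its outer unit normal and let $A_F=\int_F\varphi$ be its Gaussian area. We define the perimeter of a class by
$$\operatorname{Per}(K_j)=\sum_{F\text{ facet of }K_j}A_F\|\nu_F\|_* .$$

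**Theorem 2.** *For every convex task and every class $j$,*
$$\operatorname{Per}(K_j)\le C\big(1+\sqrt{cp_j}\big)\log^{11/2}(3c/p_j).$$
*Consequently, for $0<q\le1$,*
$$\sum_{j:\,p_j\ge q}\operatorname{Per}(K_j)\le Cc\log^{11/2}(3c/q). \tag{2}$$

The proof is in Appendix B. Nazarov's theorem (see [14]) bounds the ordinary Gaussian perimeter of a class by $C\sqrt{\log c}$. Converting that bound to $\|\cdot\|_*$ costs the inverse square root of the smallest nonzero eigenvalue of $B$. Theorem 2 has no such factor, because a direction that the class means barely detect cannot be normal to much boundary.

The inequality also applies to source models that are only approximately linear, as we prove in Appendix D.

**Corollary 2.** *For a convex task, let $f:\mathbb R^d\to\mathbb R^c$ satisfy $\sum_jp_j^{-1}\mathbb E(f_j-f_j^{\rm lin})^2\le\varepsilon^2$ with $0<\varepsilon\le1$. Then $\Delta(f)\le C\sqrt{c\varepsilon}\,\log^3(3c/\varepsilon)$.*

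### 2.4 Projection with nonlinear kernels

We now use kernel machines at both stages, in the high-dimensional setting of [15]. Fix a convex task on $\mathbb R^k$ and a bounded measurable target $f_t:\mathbb R^k\to\mathbb R$. Apply both to the first $k$ coordinates of $x$, which is now uniform on the sphere of radius $\sqrt d$.

The source model is kernel ridge regression with a small fixed ridge and kernel $h(x\cdot x'/d)$. Here $h(t)=\sum_ih_it^i$, with all $h_i>0$ and $\sum_ih_i<\infty$. This includes the Laplace kernel with bandwidth $\sqrt d$. The second model minimizes the mean squared target training error plus $n_t^{-1/4}\|f\|_{\mathcal H}^2$, where $\mathcal H$ is the Hilbert space of a fixed Laplace kernel on $\mathbb R^c$.

For a fixed integer $\ell\ge 1$, a fixed $\delta>0$, and $d^{\ell+\delta}\le n_s\le d^{\ell+1-\delta}$, let
$$\mathcal R_\ell=\lim_{n_t\to\infty}\lim_{d\to\infty}\mathbb E\big(\hat f_p(\hat f_s(x))-f_t(x)\big)^2 .$$

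**Theorem 3.** *These limits exist, and the following hold.*

*a) If the source partition of $\mathbb R^k$ is not invariant along any direction, then $\mathcal R_1=0$ for every $f_t$.*

*b) For $k=1$, source classes $\{z\le1\}$ and $\{z\ge1\}$, and $f_t=\mathbf 1\{z>-1\}$, we have $\mathcal R_1=0$ and $\mathcal R_2>0.079$. The limiting squared error of the source model is nevertheless smaller for $\ell=2$ than for $\ell=1$.*

The proof is in Appendix E. In the same limit, the kernel $h$ trained only on the target examples does no better than a constant [15]. In part b with $\ell=2$, the best target classifier based on the limiting source predictions is also constant.

## 3 Discussion

We showed that, for Gaussian inputs and convex classes, the predictions of a least-squares source model can replace the true source label. We also determined the worst-case cost of doing so, up to logarithms. We close with two consequences and the main limitations.

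**Choosing source classes.** Kernel regression is linear in the labels, so splitting a class never removes information from the predictions. Our results identify when the splitting is fine enough: it suffices that the pieces be convex.

**Choosing a source model.** Source error is an unreliable guide to transfer. A model with accuracy $2/c$ can have zero transfer gap, and by Theorem 3b a better source model can transfer worse.

**Limitations.** The input distribution is idealized, and we make no quantitative claim about images. We have not optimized the logarithmic factor. The result for nonlinear kernels is asymptotic, and we do not claim that the minimization in Corollary 1 is computationally efficient.

# Appendix

## A Preliminaries and Proof of Proposition 1

We use three classical facts.

- **(P)** Marginals of log-concave functions are log-concave (Prékopa; see [10]).
- **(BL)** If a probability measure $\mu$ has a log-concave density with respect to $\gamma$, then $\operatorname{Var}_\mu\psi\le\mathbb E_\mu|\nabla\psi|^2$ [10].
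- **(LC)** A real random variable $X$ with log-concave density and standard deviation $\sigma$ satisfies $\mathbb P(|X-\mathbb EX|>R\sigma)\le e^{1-R}$ [16]. If $X\ge0$, then $\sigma\le\mathbb EX$ [17].

A subscript $j$ denotes conditioning on $y=j$. Let $\Sigma_j=\operatorname{Cov}_j(x)$ and $x_u=u\cdot x$. On the Sobolev space $H^1(\gamma)$, define
$$\mathcal D_j(\psi,\chi)=\mathbb E_j[\nabla\psi\cdot\nabla\chi]-\operatorname{Cov}_j(\psi,\chi).$$
By (BL), $0\le\mathcal D_j(\psi,\psi)\le\mathbb E_j|\nabla\psi|^2$, so $\mathcal D_j$ obeys the Cauchy–Schwarz inequality. Since $\mathcal D_j(x_u,x_v)=u^T(I-\Sigma_j)v$, we have $\Sigma_j\preceq I$. The law of total variance and Gaussian integration by parts give, respectively,
$$\sum_jp_j(I-\Sigma_j)=B,\qquad \sum_jp_j\mathcal D_j(x_u,\psi)=\mathbb E[(u\cdot m_y)\psi(x)]. \tag{3}$$
Jensen's inequality gives $e^{|m_j|^2}\le\mathbb E_je^{m_j\cdot x}\le e^{|m_j|^2/2}/p_j$, so
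$$|m_j|^2\le2\log(1/p_j). \tag{4}$$

*Proof of Proposition 1.* Let $Bu=0$. Then $u\cdot m_j=0$ for all $j$, and $\mathcal D_j(x_u,x_u)=0$ by (3). By Cauchy–Schwarz, every smooth compactly supported $\psi$ satisfies
$$0=p_j\mathcal D_j(x_u,\psi)=\int\pi_j\,\partial_u(\psi\varphi)\,dx .$$
Thus $\partial_u\pi_j=0$ as a distribution. So $\pi_j$ depends only on the projection of $x$ onto the span of the class means, and $f^{\rm lin}(x)$ determines this projection. ∎

We also need a directional form of an inequality of Pisier and Ledoux [18].

**Lemma 1.** *Let $K$ be a polyhedron, $Q$ an orthogonal projection, and $\tilde x$ an independent copy of $x$. For $\theta\ge0$, put $x^\theta=(I-Q)x+Q(x\cos\theta+\tilde x\sin\theta)$. Then*
$$\mathbb E|\mathbf 1_K(x)-\mathbf 1_K(x^\theta)|\le\theta\sum_FA_F|Q\nu_F| .$$

*Proof.* The vector $x^\theta$ has law $\gamma$, and its derivative in $\theta$ is an independent $N(0,Q)$ vector. Hence $\mathbb E|\psi(x)-\psi(x^\theta)|\le\theta\,\mathbb E|Q\nabla\psi|$ for smooth Lipschitz $\psi$. Apply this to mollifications of $\mathbf 1_K$, whose distributional gradient is $-\nu_F$ times surface measure on each facet, and pass to the limit. ∎

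## B Proof of Theorem 2

Fix $K=K_j$ and drop the index from $p,m,\Sigma$. Put
$$L=\log(3c/p),\quad \tau=\operatorname{tr}(I-\Sigma),\quad \sigma(v)=\sqrt{v^T\Sigma v},\quad \sigma_F=\sigma(\nu_F).$$
Let $w_1^2\le w_2^2\le1$ be the two smallest eigenvalues of $\Sigma$. By Chebyshev's inequality, at least half of the mass of $K$ projects into a $4w_1\times4w_2$ rectangle. Hence $p/2\le16w_1w_2/(2\pi)$, and so
$$w_1w_2\ge p/6,\qquad w_1\ge p/6,\qquad w_2^2\ge p/6. \tag{5}$$

Let $b_F$ be the distance from $m$ to the hyperplane of $F$. By (LC), $b_F\ge\sigma_F\ge p/6$, so $K$ contains the ball of radius $p/6$ around $m$. The divergence theorem for $(x-m)\varphi(x)$ gives
$$\sum_FA_F\sigma_F\le\sum_FA_Fb_F=p\tau. \tag{6}$$
The equality is a centered form of the surface formula for total convex influence, attributed to Neeman in [13].

We will bound $\tau$ and then treat the two parts of $\nu_F=\Sigma\nu_F+(I-\Sigma)\nu_F$ separately. The first lemma uses the decomposition of space by normal cones, as Nazarov's argument does, but with faces of every codimension.

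**Lemma 2.** $\tau\le CL^3$.

*Proof.* Let $K(\lambda)=m+\lambda(K-m)$. By (P), the function
$$\gamma(K(\lambda))=\lambda^d\int_K\varphi(m+\lambda(x-m))\,dx$$
is log-concave in $\lambda>0$. Its logarithmic derivative at $1$ is $\tau$, so $\gamma(K(1-\delta))\le pe^{-\delta\tau}$. We take $\delta=1/(400L)$ and bound the left side from below.

The facet normals span at most $c^i$ subspaces of dimension $i$. Let $\mathcal T$ be the set of points whose projection onto each such subspace has squared length at most $8iL$, for every $i$. Since $\mathbb P(\chi_i^2>8iL)\le2^{i/2}e^{-2iL}$,
$$1-\gamma(\mathcal T)\le\sum_{i\ge1}(p/9)^i\le p/8 .$$

Let $\Pi$ be the nearest-point map onto $K(1-2\delta)$, and write $v=x-\Pi x$. Let $i(x)$ be the codimension of the face whose relative interior contains $\Pi x$. For $\theta>0$, the map $\Psi_\theta(x)=\Pi x+\theta v$ is a bijection of $\mathbb R^d$. On the points belonging to a given face of codimension $i$, it is affine with determinant $\theta^i$.

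Let $E_i=\{x\in K\cap\mathcal T:i(x)=i\}$ and take $x\in E_i$. The point $x-2\delta(x-m)$ lies in $K(1-2\delta)$, so $|v|^2\le2\delta\,v\cdot(x-m)$. The vector $v$ lies in one of the $i$-dimensional subspaces above. With (4), this gives $|v|\le9\delta\sqrt{iL}$. For $0<\theta\le8$, it follows that
$$|\Psi_\theta x|^2-|x|^2\le14|v|\sqrt{8iL}+49|v|^2\le i .$$
Therefore the disjoint sets $\Psi_\theta E_i$ satisfy
$$\gamma(\Psi_\theta E_i)\ge(\theta/\sqrt e)^i\gamma(E_i).$$

Taking $\theta=8$ gives $\sum_ie^i\gamma(E_i)\le1$. Hence $\sum_{i\le L}\gamma(E_i)\ge p-p/8-e^{-L}\ge p/2$.

Now take $\theta=p/(54L)$. For $i\le L$ we have $\theta|v|\le\delta p/6$, so $\theta v\in\delta(K-m)$ and $\Psi_\theta E_i\subset K(1-\delta)$. Thus
$$pe^{-\delta\tau}\ge\gamma(K(1-\delta))\ge\frac p2\Big(\frac p{54\sqrt e\,L}\Big)^L,$$
which gives $\delta\tau\le CL^2$. ∎

The next lemma keeps the remainder in the transport proof of the Prékopa–Leindler inequality, a device used in [19].

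**Lemma 3.** *Every facet satisfies $\|\Sigma\nu_F\|_*^2\le6\sigma_F/A_F$.*

*Proof.* Fix $u$, and let $\epsilon^2=u^T(I-\Sigma)u$. For $x\in K$, let $Z(x)\ge0$ be its distance to the hyperplane of $F$. Define
$$\rho_\alpha(z)=\int_{K\cap\{Z=z\}}\varphi(x-\alpha u),\qquad M(\alpha)=\int_0^\infty\rho_\alpha(z)\,dz .$$
By (P), $\rho$ is jointly log-concave in $(\alpha,z)$. Direct differentiation gives $(\log M)''(0)=-\epsilon^2$. It also shows that the mean $\mu(\alpha)$ of the density $\rho_\alpha/M(\alpha)$ has $\mu'(0)=-u^T\Sigma\nu_F$.

Let $z_\alpha(q)$ be the quantile function of this density. Since $z_\alpha(0+)=0$, we have $\mu(\alpha)=\int_0^1(1-q)z_\alpha'\,dq$. Put $r=\sqrt{z'_\alpha}$, $s=\sqrt{z'_{-\alpha}}$ and $\bar z=(z_\alpha+z_{-\alpha})/2$. Joint log-concavity gives
$$M(0)\ge\int_0^1\rho_0(\bar z)\bar z'\,dq\ge\sqrt{M(\alpha)M(-\alpha)}\int_0^1\frac{r^2+s^2}{2rs}\,dq .$$
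Hence $\int_0^1(r-s)^2/(rs)\,dq\le\epsilon^2\alpha^2+o(\alpha^2)$. By Cauchy–Schwarz and the inequality $rs(r+s)^2\le2(r^4+s^4)$,
$$(\mu(\alpha)-\mu(-\alpha))^2\le2\big(\epsilon^2\alpha^2+o(\alpha^2)\big)(W_\alpha+W_{-\alpha}), \tag{7}$$
where $W_\alpha=\int_0^1(1-q)^2(z_\alpha')^2\,dq$.

The function $J=1/z_\alpha'$ is concave, because its derivative is $(\log\rho_\alpha)'(z_\alpha(q))$. Let $a=\rho_\alpha(0)/M(\alpha)\le J(0+)$ and $\beta=J(1/2)$. Concavity gives

- $J(q)\ge(1-2q)a+2q\beta$ for $q\le1/2$;
- $J(q)\ge2\beta(1-q)$ for $q\ge1/2$;
- $\beta\ge\frac12\sup J\ge a/2$.

A density with standard deviation $\sigma_\alpha$ has supremum at least $1/(\sqrt{12}\,\sigma_\alpha)$, and $\sup J$ is the supremum of our density. Therefore
$$W_\alpha\le\frac1{2a\beta}+\frac1{8\beta^2}\le\frac3{4a\beta}\le\frac{6\sigma_\alpha}a .$$
As $\alpha\to0$, we have $\sigma_\alpha\to\sigma_F$ and $a\to A_F/p$. Dividing (7) by $4\alpha^2$ gives $(u^T\Sigma\nu_F)^2\le6p\epsilon^2\sigma_F/A_F$. Finally, $p\epsilon^2\le u^TBu$ by (3). ∎

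The last lemma uses the convexity of the other classes more fully. A thin class acts as a wall that they cannot cross, so their means reveal its orientation.

**Lemma 4.** *Every $v\in\mathbb R^d$ satisfies $\|(I-\Sigma)v\|_*\le CL^{5/2}\sigma(v)/p$.*

*Proof.* Choose coordinates $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ in which $e_1$ is an eigenvector of $\Sigma$ with eigenvalue $w^2=w_1^2$. Write $v=v_1e_1+v'$ with $v'\perp e_1$. Then $|v_1|\le\sigma(v)/w$ and $|v'|\le\sigma(v)/w_2$. By (3) and (5),
$$\|(I-\Sigma)v'\|_*\le|v'|/\sqrt p\le\sqrt6\,\sigma(v)/p .$$
It remains to prove that $p\|(I-\Sigma)e_1\|_*\le CL^{5/2}w$.

*Step 1: reduction to an energy.* Let $H_\alpha$ be the orthonormal Hermite basis, with multi-index $\alpha=(\alpha_1,\alpha')$. Norms without subscript are in $L^2(\gamma)$. For $f=\sum_\alpha f_\alpha H_\alpha$, define
$$\mathcal E(f)=\sum_\alpha\frac{1+|\alpha'|}{1+|\alpha|}f_\alpha^2\le\|f\|^2 .$$
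Take $f=\mathbf 1_K$ and
$$\Phi=\sum_\alpha\frac{\sqrt{\alpha_1+1}}{1+|\alpha|}f_\alpha H_{\alpha+e_1}.$$
Both $\|\nabla\Phi\|^2$ and $\langle\partial_t\Phi,f\rangle$ equal $\sum_\alpha f_\alpha^2(1+\alpha_1)/(1+|\alpha|)$. It follows that
$$\|\Phi\|^2+\|\nabla\Phi-fe_1\|^2\le\mathcal E(f).$$

Set $\psi_j=\Phi-t$, and $\psi_l=\Phi$ for $l\ne j$. By (3) and Cauchy–Schwarz,
$$\begin{aligned}
p\,u^T(I-\Sigma)e_1&=\mathbb E[(u\cdot m_y)\Phi]-\sum_lp_l\mathcal D_l(x_u,\psi_l)\\
&\le\sqrt{u^TBu}\,\big(\|\Phi\|+\|\nabla\Phi-fe_1\|\big).
\end{aligned}$$
So it suffices to show that $\mathcal E(f)\le CL^5w^2$.

*Step 2: bounding the energy.* Let $\mathcal I$ be the interval centered at $m\cdot e_1$ of length $\ell=2w(1+2\log(1/w))$. By (5), $\ell\le CLw$. Put $g=f\,\mathbf 1_{\mathcal I}(t)$. By (LC), $\|f-g\|^2\le w^2$, so $\mathcal E(f)\le2\mathcal E(g)+2w^2$.

Let $T_s$ and $T_s'$ be the Ornstein–Uhlenbeck semigroups in $t$ and in $z$. For $a,b\ge0$,
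$$\frac{1+b}{1+a+b}=\int_0^\infty(1+b)e^{-s(1+a+b)}ds\le\int_0^\infty e^{-s}e^{-sa}\Big(1+\frac{1-e^{-sb}}s\Big)ds .$$
Applying this with $a=\alpha_1$ and $b=|\alpha'|$ gives
$$\mathcal E(g)\le\int_0^\infty e^{-s}\Big(\langle g,T_sg\rangle+\frac1s\langle g,T_s(1-T_s')g\rangle\Big)ds .$$

Put $\omega(s)=\min\{1,\ell/\sqrt{1-e^{-2s}}\}$. If $\chi(t)$ is supported in $\mathcal I$ and $|\chi|\le1$, Mehler's formula gives $|T_s\chi|\le\omega(s)$. Hence $\langle\chi,T_s\chi\rangle\le\omega(s)\mathbb E|\chi|$. In particular, $\langle g,T_sg\rangle\le\omega(s)p$.

For the second term, let $z,\tilde z$ be standard Gaussian vectors with correlation $e^{-s}$, and let $\chi=g(\cdot,z)-g(\cdot,\tilde z)$. Then
$$\begin{aligned}
\langle g,T_s(1-T'_s)g\rangle&=\tfrac12\mathbb E\langle\chi,T_s\chi\rangle\\
&\le\tfrac12\omega(s)\,\mathbb E|f(t,z)-f(t,\tilde z)|\le\omega(s)\sqrt s\,\Gamma .
\end{aligned}$$
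Here $\Gamma=\sum_FA_F|\nu_F'|$, where $\nu_F'$ is the part of $\nu_F$ orthogonal to $e_1$. The last step is Lemma 1 with $\theta=\arccos e^{-s}\le\sqrt{2s}$.

By (5) and (6), $\Gamma\le p\tau/w_2\le6w\tau$ and $p\le6w$. Integrating in $s$ and using Lemma 2,
$$\mathcal E(g)\le C\ell p+C\ell\,\Gamma\log(2+1/\ell)\le CL^2w^2(1+\tau)\le CL^5w^2 .\qquad∎$$

*Proof of Theorem 2.* The class $K$ has fewer than $c$ facets. Lemmas 3 and 4, followed by Cauchy–Schwarz and (6), give
$$\operatorname{Per}(K)\le\sum_F\sqrt{6A_F\sigma_F}+\frac{CL^{5/2}}p\sum_FA_F\sigma_F\le\sqrt{6cp\tau}+CL^{5/2}\tau .$$
Lemma 2 now gives the first claim. Inequality (2) follows from $\sum_j\sqrt{cp_j}\le c$. ∎

## C Proof of Theorem 1

**Lemma 5.** *Let $f(x)=Wx+b\in\mathbb R^c$, and let $Q$ be the orthogonal projection onto $\ker W$. For $0<q\le1$, some polyhedral rule $g$ satisfies*
$$\mathbb P(g(f(x))\ne y)\le cq+2\sum_{j:\,p_j\ge q}\ \sum_{F\text{ facet of }K_j}A_F|Q\nu_F| .$$

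*Proof.* Predict the class of $W^\dagger(f(x)-b)+Q\tilde x$, which is the point $x^{\pi/2}$ of Lemma 1. The classes with $p_j<q$ contribute at most $cq$ to the error, and Lemma 1 bounds the contribution of each other class. Some fixed value of $\tilde x$ does at least as well as the average. For that value, the prediction is a polyhedral rule. ∎

Write $n=n_s$. Let $V$ be the row space of $\hat W$, and let $Q$ be the projection onto $V^\perp$. For $a\in\mathbb R^c$, the vector $\hat W^Ta\in V$ is the least-squares slope for the scalar response $a_y$.

*Proof of part a.* We may assume $n\ge Cc^2d$, since the bound is otherwise trivial. Put $\bar x=(1,x)$. Let $\Omega$ be the event that the sample second moment matrix of $\bar x$ is at least $I/4$. The vector $\bar x$ is isotropic and subgaussian, so $\mathbb P(\Omega)\ge 1-2e^{-n/C}$ [20, Theorem 5.39].

Let $q=n^{-2}$. Fix $v$ with $\|v\|_*<\infty$, and take $a$ as in (1). Put $a'_j=a_j\mathbf 1\{p_j\ge q\}$ and $v'=\mathbb E[a'_yx]$. By Cauchy–Schwarz and (4),
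$$|v-v'|^2\le\|v\|_*^2\sum_{p_j<q}2p_j\log(1/p_j)\le4\|v\|_*^2\,\frac{\log n}n .$$

The residual $r=a'_y-\mathbb Ea'_y-v'\cdot x$ satisfies $\mathbb E[r\bar x]=0$. For $p_j\ge q$, the bounds $\Sigma_j\preceq I$ and (4) give $\mathbb E_j|\bar x|^2\le1+d+4\log n$. Bessel's inequality gives $(\mathbb Ea'_y)^2+|v'|^2\le\|v\|_*^2$. Together these yield
$$\mathbb E[r^2|\bar x|^2]\le Cd\log n\,\|v\|_*^2 .$$
On $\Omega$, the normal equations give $|\hat W^Ta'-v'|\le4|n^{-1}\sum_ir_i\bar x_i|$. Since $\hat W^Ta'\in V$, we obtain
$$\mathbb E\big[|Qv|\mathbf 1_\Omega\big]\le C\|v\|_*\sqrt{d\log n/n}.$$

Apply this to every facet normal in Lemma 5, and then use (2). The best polyhedral rule has expected error at most
$$2e^{-n/C}+cn^{-2}+Cc\sqrt{d\log n/n}\,\log^{11/2}(3cn^2)\le Cc\sqrt{d/n}\,\log^6n .\qquad∎$$

*Proof of part b.* Let $t\in\mathbb R^n$ contain the first coordinates of the examples, and let $Z\in\mathbb R^{n\times(d-1)}$ contain the others. Let $H$ project onto the orthogonal complement of $\mathbf 1$ and $t$. As $r=(a_{y_i})_{i\le n}$ varies with $a$, the vectors $Hr$ fill a subspace of dimension at most $c-1\le(d-1)/2$. This subspace is independent of $Z$.

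For a suitable $C$, the following hold together with probability at least $1/2$:
$$|Z^THr|\ge\frac{\sqrt d}C|Hr|\ \text{ for all }a,\qquad\|Z\|\le C\sqrt n,\qquad\min_b\sum_{t_i\le0}(t_i-b)^2\ge\frac nC .$$
The first two are Gaussian singular value bounds [20, Corollary 5.35]; for bounded $d$, the first follows from almost sure full rank. The third follows from the law of large numbers. We work on this event.

Let $(\beta_1,\beta')\in V$ be the slope fitted to $r$. The normal equations give $Z^THr=Z^THZ\beta'$, so $|Hr|\le Cn|\beta'|/\sqrt d$. We also have
$$r=b\mathbf 1+\beta_1t+Z\beta'+e,\qquad |e|\le|Hr| .$$
The response $r$ is constant on the indices with $t_i\le0$. Restricting to those indices gives
$$|\beta_1|\sqrt n\le C(|Z\beta'|+|Hr|)\le Cn|\beta'|/\sqrt d .$$
This holds for every vector in $V$, so $|Qe_1|\ge C^{-1}\sqrt{d/n}$.

Given $\hat f_s(x)$, the coordinate $x_1$ is Gaussian with standard deviation $|Qe_1|$. Let $\theta=\min\{C^{-1}\sqrt{d/n},1/(2c)\}$. After revealing more information, which can only reduce the error, we may write $x_1=\xi+\theta\zeta$. Here $\xi\sim N(0,1-\theta^2)$ is known, and $\zeta\sim N(0,1)$ is independent of everything known.

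If $\xi$ is within $\theta$ of a threshold $i/c$, every prediction is wrong with probability at least $\mathbb P(\zeta>1)$. These values of $\xi$ form a subset of $[0,1]$ of length $2(c-1)\theta$, on which the density of $\xi$ is at least $1/C$. Hence $\Delta(\hat f_s)\ge c\theta/C$. ∎

## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Take the polyhedral rule from the proof of Theorem 1a, and relabel its sets using the rule that attains $\mathcal R_*$. Its expected target error is at most the sum of the first two terms in the claim.

By Sauer's lemma, polyhedral rules produce at most $N=(n_t+1)^{c^3}c_t^{\,c}$ labelings of $n_t$ points. Conditionally on the source sample, symmetrization therefore bounds the expected excess error of the empirical minimizer by $C\sqrt{\log N/n_t}$. ∎

*Proof of Corollary 2.* We may assume $c\varepsilon\le1$. Take $\sigma>0$ and an independent $\zeta\sim N(0,I_c)$. The classes $K_j\times\mathbb R^c$ form a convex task for $(x,\zeta)$, with the same facet areas. Consider the linear statistic with coordinates
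$$\sqrt{p_j}\,m_j\cdot x+\sigma\zeta_j .$$
By (1), its row space is within distance $\sigma\|\nu_F\|_*$ of $(\nu_F,0)$. Lemma 5 with $q=\varepsilon$, together with (2), gives a rule based on this statistic with error at most $c\varepsilon+Cc\sigma\log^6(3c/\varepsilon)$.

Apply the same rule to $(f_j(x)-p_j)/\sqrt{p_j}+\sigma\zeta_j$. The total variation distance between $N(a,\sigma^2I)$ and $N(b,\sigma^2I)$ is at most $|a-b|/\sigma$, so the error grows by at most $\varepsilon/\sigma$. Choose $\sigma=\sqrt{\varepsilon/c}\,\log^{-3}(3c/\varepsilon)$, and fix a value of $\zeta$ that does at least as well as the average. ∎

## E Proof of Theorem 3

Let $P_{\le\ell}$ be the $L^2$ projection onto polynomials of degree at most $\ell$ on the sphere, and let $P_{>\ell}=I-P_{\le\ell}$. We use two results from [15, Section 3]. Under our assumptions on the kernel, ridge and sample size, the following hold for any sequence of label functions $f\in L^2$:

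- kernel ridge regression has risk $\|P_{>\ell}f\|^2+o_{\mathbb P}(1)\|f\|^2$;
- every linear combination of the kernel functions at the training points has risk at least $\|P_{>\ell}f\|^2-o_{\mathbb P}(1)\|f\|^2$.

Let $f_s$ be the one-hot source label. By the first result, the fit to $P_{\le\ell}f_s$ converges to $P_{\le\ell}f_s$. By the second, $P_{>\ell}f_s$ is asymptotically orthogonal to the span of the kernel functions, and the first then forces its fit to tend to zero. The fit is linear in the labels, so $\|\hat f_s-P_{\le\ell}f_s\|\to0$ in probability.

By rotational symmetry, $P_{\le\ell}f_s$ is a polynomial in the first $k$ coordinates. These coordinates converge to $z\sim N(0,I_k)$ in total variation and in all moments. The coefficients of the polynomial therefore converge to those of $f^{(\ell)}$, the Hermite expansion of $f_s$ truncated at degree $\ell$.

For fixed $n_t$, the squared test error is a bounded continuous function of the source predictions and target labels at the $n_t+1$ training and test points. As $d\to\infty$, the risk thus converges to that of the second model trained on pairs $(f^{(\ell)}(z),f_t(z))$.

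With penalty $\lambda=n_t^{-1/4}$, the stability bound of [21] shows that this risk is at most
$$\inf_{g\in\mathcal H}\Big\{\mathbb E\big(g(f^{(\ell)}(z))-f_t(z)\big)^2+\lambda\|g\|_{\mathcal H}^2\Big\}+O\big(1/(\lambda^2n_t)\big).$$
It is also at least the Bayes risk. Since $\mathcal H$ is dense in $L^2$ of every probability measure on $\mathbb R^c$, we conclude that
$$\mathcal R_\ell=\mathbb E\operatorname{Var}\big(f_t(z)\mid f^{(\ell)}(z)\big).$$

For part a, Proposition 1 shows that $B$ is invertible on $\mathbb R^k$. Hence $f^{(1)}=f^{\rm lin}$ is injective, and $\mathcal R_1=0$.

For part b, the degree-two truncation of $\mathbf 1\{z\ge1\}$ is
$$\mathbb P(z\ge1)+\varphi(1)\Big(z+\frac{z^2-1}2\Big)=\mathbb P(z\ge1)+\varphi(1)\Big(\frac{(z+1)^2}2-1\Big).$$
The quadratic coefficient is nonzero, so the source error is strictly smaller than for $\ell=1$. However, $f^{(2)}$ reveals only $|z+1|$. Given $|z+1|=r>0$, the value $-1+r$ is more likely than $-1-r$. Thus $\eta=\mathbb P(z<-1\mid f^{(2)}(z))$ is almost surely less than $1/2$, and the best target classifier is constant. Finally,
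$$\mathcal R_2=\mathbb E[\eta(1-\eta)]\ge\tfrac12\mathbb P(z<-1)>0.079 .\qquad∎$$
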